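# NONLINEAR $N$-TERM APPROXIMATION OF SMOOTH FUNCTIONS BY UNSTABLE REFINABLE SPLINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation by $N$ dyadic dilates and translates of a refinable vector can have a higher order than linear approximation even for infinitely smooth functions. For the $C^1$ cubic splines on the three-direction mesh, the linear rate in $L_q$, $1\le q\le\infty$, is known to be $N^{-3/2}$. We show that the best $N$-term approximation of every nonzero $f\in C_0^\infty(\mathbb R^2)$ has the exact order $N^{-2}$ if $q<\infty$, and $N^{-2}\log^2N$ if $q=\infty$. More generally, exact orders are found for the Frederickson splines of degree $3\mu$ in $W_q^\ell$, $0\le \ell\le2\mu$, $0<q\le\infty$. The exceptions are three pairs $(\ell,q)$ with $\ell>0$ for each $\mu\ge2$, where a logarithmic gap remains.

## §1. INTRODUCTION

The advantage of nonlinear approximation is usually explained by singularities. Given a library of functions at all scales, one spends the fine ones where the target function is rough. In this way rough functions are approximated at the rate that a uniform grid provides for smooth ones. Results of this kind were proved for wavelets in [DJP], for splines with stable local bases in [DP], and for stable colorable refinable functions and vectors by Yu. Brudnyĭ [B], who also treated simultaneous approximation of derivatives.

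Here we ask what happens in the absence of singularities. *Can the library of a refinable vector approximate a smooth function with a better order than its uniform levels do?*

For stable vectors the answer is negative (Remark 3.6). In general it is affirmative, already for the best known unstable example. Let $\Phi$ consist of Frederickson's two $C^1$ cubic splines on the three-direction mesh. Their translates reproduce all cubic polynomials. Nevertheless, by a theorem of C. de Boor and K. Höllig [BH], the approximation order on the mesh of size $h$ is only $h^3$. In terms of the number $N\approx h^{-2}$ of parameters, this is $N^{-3/2}$. We prove that the best $N$-term approximation of every nonzero $f\in C_0^\infty(\mathbb R^2)$ satisfies

$$\mathcal E_N(f;L_q)\approx N^{-2}\quad(0<q<\infty),\qquad \mathcal E_N(f;L_\infty)\approx N^{-2}\log^2N. \tag{1.1}$$

Thus the lost order is recovered, up to an unavoidable logarithmic factor in the uniform norm. For the Frederickson splines of higher degree it is recovered in every $L_q$. In Sobolev norms the recovery may be complete, partial, or absent, and we find the exponent in each case.

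The following heuristic explains (1.1). Certain third derivatives of a $C^1$ cubic spline, computed triangle by triangle, form a divergence-free field. For $f$ the same field has nonzero divergence, so the error must carry a prescribed flux. We concentrate this flux in a hierarchy of thin, finely meshed strips. A strip of width $h$ costs $1/h$ terms per unit length and carries the flux $\varepsilon h^{-2}$ with uniform error $\varepsilon$. Hence the cost is proportional to the square root of the flux. This is the cost of branched transport with exponent $1/2$, which is the borderline exponent for irrigating a planar domain [X, BCM]. That theory suggested the strips and the logarithm, but none of its results is used.

The linear order of the spline spaces considered here is due to de Boor and Höllig [BH] for cubics and to R. Q. Jia [J1] in general; see also [HR, §4.7]. Our lower estimates develop the idea of [BH] of testing the error against functionals that annihilate the splines. A gain of order for smooth functions is known when the cells may be stretched [Da], whereas here all functions have a fixed shape. I know of no earlier result in which mixing the levels raises the order for smooth functions.

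Notation is fixed in §2, and the results are stated in §3. After some auxiliary results in §4, the approximation algorithm is described in §5. The upper and lower estimates are proved in §§6 and 7, and the remaining statements in §8.

## §2. PRELIMINARIES

**A. Libraries.** Let $\Phi$ be a finite family of bounded compactly supported functions on $\mathbb R^n$. For a dyadic number $h=2^{-j}$, $j\in\mathbb Z$, let $S_h$ be the linear span of the functions $\varphi(\cdot/h-k)$ with $\varphi\in\Phi$, $k\in\mathbb Z^n$. Taken for all dyadic $h$, these functions form the *library* of $\Phi$. The set of its linear combinations with at most $N$ terms is denoted by $\mathcal L_\Phi(N)$.

The family $\Phi$ is *refinable* if $S_1\subset S_{1/2}$, and *stable* if its integer translates form a Riesz sequence in $L_2$. Its *accuracy* is the largest $r$ such that, on every cube, each polynomial of degree less than $r$ agrees with an element of $S_1$.

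For $0<q\le\infty$ we put $|f|_{\ell,q}:=\|\nabla^\ell f\|_q$ and

$$\mathcal E_N(f;W_q^\ell):=\inf_{g\in\mathcal L_\Phi(N)}|f-g|_{\ell,q},\qquad E_h(f;W_q^\ell):=\inf_{g\in S_h}|f-g|_{\ell,q}.$$

For $\ell=0$ we write $L_q$. Positive constants $c,C$, and those implicit in $\approx$, may depend on $\Phi,\ell,q$ and $f$, but not on $N$, $h$ or the approximant. The space of polynomials of degree at most $m$ is denoted by $\mathcal P_m$.

**B. Box splines.** Let $\beta_\xi$ be the uniform probability measure on the segment $[0,\xi]$, and $D_\xi$ the derivative along $\xi$. For a finite multiset $\Xi\subset\mathbb Z^n\setminus\{0\}$ spanning $\mathbb R^n$, the *box spline* $M_\Xi$ is the density of the convolution of all $\beta_\xi$, $\xi\in\Xi$.

Call $Z\subset\Xi$ a *cut* if $\Xi\setminus Z$ does not span $\mathbb R^n$. Let $\rho$ be the least cardinality of a cut. Let $D(\Xi)$ be the space of polynomials annihilated by $\prod_{\xi\in Z}D_\xi$ for every cut $Z$. It is invariant under translations and scalar dilations. We use the following facts from [BHR, Chapters I, II].

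* The function $M_\Xi$ belongs to $W_\infty^{\rho-1}$. It is piecewise polynomial of degree at most $\#\Xi-n$ on the mesh formed by the integer translates of the hyperplanes spanned by vectors of $\Xi$.
* We have $\mathcal P_{\rho-1}\subset D(\Xi)\subset\mathcal P_{\#\Xi-n}$, and $F\mapsto\sum_kF(k)M_\Xi(\cdot-k)$ is a bijection of $D(\Xi)$.
* If $\Xi$ is *unimodular*, i.e., every basis in it has determinant $\pm1$, then the integer translates of $M_\Xi$ are linearly independent, infinite combinations included.

For each integer $a\ge2$, the Fourier transform shows that $M_\Xi=\sum_k\sigma(k)M_\Xi(a\cdot-k)$, where

$$\sum_k\sigma(k)e^{-ik\cdot\omega}=a^n\prod_{\xi\in\Xi}\Big(\frac1a\sum_{s=0}^{a-1}e^{-is\xi\cdot\omega}\Big).\tag{2.1}$$

The bijection above commutes with integer translations. Hence there is a finite combination $\lambda$ of point evaluations such that, with $\lambda_{h,k}(F):=\lambda(F(hk+h\,\cdot))$,

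$$Q_hF:=\sum_k\lambda_{h,k}(F)M_\Xi(\cdot/h-k)=F\qquad\text{for }F\in D(\Xi),\ h>0.\tag{2.2}$$

For $f\in C_0^\infty$ and $h\le1$, the sum $Q_hf$ has $O(h^{-n})$ terms, and Taylor's formula gives

$$|f-Q_hf|_{\ell,q}\le Ch^{\rho-\ell},\qquad \ell<\rho.\tag{2.3}$$

If $\Xi$ is unimodular, comparison of coefficients in (2.2) yields

$$\lambda_{h/a,k'}(F)=\sum_k\sigma(k'-ak)\lambda_{h,k}(F),\qquad F\in D(\Xi).\tag{2.4}$$

**C. Frederickson splines.** Using the coordinates $(x_1,x_2)$, we identify $\mathbb R^2$ with the plane

$$\Pi:=\{x\in\mathbb R^3:x_1+x_2+x_3=0\}.$$

The lines $x_i\in\mathbb Z$, $i=1,2,3$, form the *three-direction mesh*. Its triangles are the integer translates of the two halves $T_1,T_2$ of the unit square. Their dilates by a dyadic $h$ are the *dyadic triangles of size $h$*. Each of these has four children.

Throughout, $(i,i',i'')$ is a cyclic permutation of $(1,2,3)$. The vector $w_i:=e_{i'}-e_{i''}$ is parallel to the lines $x_i=\mathrm{const}$. We write $D_i:=D_{w_i}$, $\beta_i:=\beta_{w_i}$, and $M:=\beta_1*\beta_2*\beta_3$. Fix an integer $\mu\ge1$ and put

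$$m:=2\mu+1,\qquad \Phi_\mu:=\{\mathbf 1_{T_1}*M^{*\mu},\ \mathbf 1_{T_2}*M^{*\mu}\}.$$

These splines go back to [F]. They belong to $W_\infty^{2\mu}$, because the derivatives of order $2\mu$ of the box spline $M^{*\mu}$ are finite measures.

It is useful to regard them as plane sections. Let $\Xi_\mu\subset\mathbb Z^3$ consist of $e_1,e_2,e_3$ and of $\mu$ copies of each $w_i$. This set is unimodular, since it comes from the incidence matrix of a directed graph. Its box spline is the continuous function

$$\mathcal B(x)=\int_\Pi\mathbf 1_{[0,1]^3}(x-y)\,dM^{*\mu}(y).$$

The cube $k+[0,1]^3$ meets $\Pi$ in a mesh triangle if $k_1+k_2+k_3\in\{-1,-2\}$, and in a null set otherwise. Therefore, *the nonzero restrictions of $\mathcal B(\cdot-k)$, $k\in\mathbb Z^3$, to $\Pi$ are exactly the integer translates of $\Phi_\mu$.* In particular, $\Phi_\mu$ is refinable, and its members are polynomials of degree at most $3\mu$ on each mesh triangle.

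## §3. FORMULATION OF THE MAIN RESULTS

Let $\Phi=\Phi_\mu$, $0\le\ell\le2\mu$, and $0<q\le\infty$. We put

$$d:=m+1-\ell\ \ (\ge2),\qquad \gamma:=d-2+\frac1q,$$

and denote by $\langle t\rangle$ the point of the interval $[d-1,d]$ nearest to $t$.

**Theorem 3.1.** *Let $f\in C_0^\infty(\mathbb R^2)$, $f\ne0$, and let $N\ge2$.*

(a) *If $2\gamma\ne d$, then*
$$\mathcal E_N(f;W_q^\ell)\approx N^{-\langle2\gamma\rangle/2}.$$

(b) *If $2\gamma=d$, i.e., if $(d,q)$ is $(2,1)$, $(3,2)$ or $(4,\infty)$, then*
$$cN^{-d/2}\le\mathcal E_N(f;W_q^\ell)\le CN^{-d/2}\log^2N.$$
*For $\mu=1$ the upper estimate is exact: $\mathcal E_N(f;W_q^\ell)\approx N^{-d/2}\log^2N$.*

Linear approximation obeys the same law with $\gamma$ in place of $2\gamma$.

**Theorem 3.2.** *Let $f$ be as above, and let $h\le1/2$ be dyadic. If $q\ne1/2$, then $E_h(f;W_q^\ell)\approx h^{\langle\gamma\rangle}$. If $q=1/2$, then*
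$$ch^d\le E_h(f;W_q^\ell)\le Ch^d\log^2(1/h),$$
*and for $\mu=1$ the upper estimate is exact.*

For $q\ge1$ we have $\langle\gamma\rangle=d-1$, which is the loss of one order found in [BH, J1]. If $\ell=0$, then $d=2\mu+2\ge4$, and we obtain the following.

**Corollary 3.3.** *For $f$ as above and $1\le q\le\infty$, linear approximation in $L_q$ with $h\approx N^{-1/2}$ has the exact order $N^{-\mu-1/2}$, whereas $\mathcal E_N(f;L_q)\approx N^{-\mu-1}$. The only exception is $\mu=1$, $q=\infty$, where $\mathcal E_N(f;L_\infty)\approx N^{-2}\log^2N$.*

Here are some of the exact orders for cubics.

| Norm | Linear | $N$-term |
|---|---|---|
| $L_q$, $1\le q<\infty$ | $N^{-3/2}$ | $N^{-2}$ |
| $L_\infty$ | $N^{-3/2}$ | $N^{-2}\log^2N$ |
| $W_2^1$ | $N^{-1}$ | $N^{-3/2}\log^2N$ |
| $W_q^1$, $2<q\le\infty$ | $N^{-1}$ | $N^{-1-1/q}$ |
| $W_2^2$ | $N^{-1/2}$ | $N^{-1/2}$ |

The same effect can be produced by merging two stable libraries. Let $\phi_r$ be the cardinal $B$-spline of degree $r-1$.

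**Theorem 3.4.** *Let $m\ge4$ be any integer, and let*
$$\psi^1(x):=\phi_{m+1}(x_1)\phi_m(x_2),\qquad\psi^2(x):=\phi_m(x_1)\phi_{m+1}(x_2).$$
*Let $0\ne f\in C_0^\infty(\mathbb R^2)$ and $1\le q\le\infty$. For either function alone, $\mathcal E_N(f;L_q)\approx N^{-m/2}$. For $\Phi=\{\psi^1,\psi^2\}$ we still have $E_h(f;L_q)\approx h^m$, but $\mathcal E_N(f;L_q)\approx N^{-(m+1)/2}$.*

Finally, we record the general limit to such gains.

**Proposition 3.5.** *If $\Phi$ is a refinable family on $\mathbb R^n$ of accuracy $r$, then $\mathcal E_N(f;L_q)\ge cN^{-r/n}$ for every nonzero $f\in C_0^\infty(\mathbb R^n)$ and $0<q\le\infty$.*

*Remark 3.6.* For a stable family the linear approximation order equals the accuracy, and it is attained by a local quasi-interpolant [J2]. By Proposition 3.5, nonlinear approximation then gives no gain of order on $C_0^\infty$. The accuracy of $\Phi_\mu$ is $m+1$, by Lemmas 4.1 and 4.2(a) below.

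## §4. AUXILIARY RESULTS

**A. Lifting of polynomials.** A polynomial on $\Pi$ has several representations by translates of $\Phi_\mu$. The next lemma selects one in such a way that a contact of two polynomials loses only one order.

**Lemma 4.1.** *There is a linear map $\mathcal F:\mathcal P_m(\Pi)\to D(\Xi_\mu)$ with the following properties:*

(a) *$\mathcal Fp=p$ on $\Pi$;*

(b) *if all derivatives of $p$ of order at most $m-1$ vanish at $y\in\Pi$, then all derivatives of $\mathcal Fp$ in $\mathbb R^3$ of order at most $m-2$ vanish at $y$.*

*Proof.* The planes spanned by vectors of $\Xi_\mu$ are $\Pi$, $\{x_i=0\}$, and $\{x_{i'}+x_{i''}=0\}$. The cuts corresponding to the last three have $m+1$ elements. So a polynomial $F$ of degree at most $m$ belongs to $D(\Xi_\mu)$ if and only if

$$\partial_1\partial_2\partial_3F=0,\qquad\partial_i(D_{i'}D_{i''})^\mu F=0\quad(i=1,2,3).\tag{4.1}$$

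Write $x=y+\frac t3(1,1,1)$ with $y\in\Pi$. Then $\partial_i=\partial_t+Y_i$, where $Y_i:=\frac13(D_{i''}-D_{i'})$. Note that

$$\sum_iY_i=0,\qquad\sum_iD_iY_i=0.$$

The linear functions $\eta_s(y):=\frac13w_s\cdot y$ (the scalar product is that of $\mathbb R^3$) satisfy $D_i\eta_s=\delta_{is}-\frac13$. Therefore the second order operator

$$U:=\frac1\mu\sum_s\eta_sD_sY_s$$

satisfies $D_iU-UD_i=\mu^{-1}D_iY_i$. It follows that

$$(D_{i'}D_{i''})^\mu U=(U+Y_{i'}+Y_{i''})(D_{i'}D_{i''})^\mu.$$

For $p\in\mathcal P_m$ the polynomial $(D_{i'}D_{i''})^\mu p$ is affine, so $U$ annihilates it. Thus

$$(D_{i'}D_{i''})^\mu(Up+Y_ip)=0.\tag{4.2}$$

Define $F=\mathcal Fp:=\sum_st^sF_s(y)/s!$ by

$$F_0=p,\quad F_1=Up,\quad F_2=0,\quad F_{s+3}=-(Y_1Y_2+Y_2Y_3+Y_3Y_1)F_{s+1}-Y_1Y_2Y_3F_s.$$

Then $\deg F_s\le m-s$, so $\deg F\le m$. The recursion is the first equation in (4.1). The left-hand sides of the other three equations are constants, and on $\Pi$ they coincide with (4.2). Hence $F\in D(\Xi_\mu)$, and (a) holds.

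Finally, the restriction of $\partial^\alpha F$ to $\Pi$ is obtained from $p$ by a differential operator of order at most $|\alpha|+1$. This gives (b). □

**B. Two identities.** For a piecewise polynomial $g$ and a differential operator $P$, let $[Pg]$ be the function obtained by applying $P$ to each piece. We put

$$P_i:=D_1(D_{i'}D_{i''})^\mu,\qquad L_1:=(D_2D_3)^{\mu+1},\qquad L_2:=D_1(D_1D_2D_3)^\mu.$$

The operators $P_i$ have order $m$, the operator $L_1$ has order $m+1$, and $D_i^\mu P_i=L_2$.

**Lemma 4.2.** *Every $g\in\mathcal L_{\Phi_\mu}(N)$ satisfies*

(a) $[L_1g]=0$;

(b) $D_2^\mu[P_2g]+D_3^\mu[P_3g]-D_1^\mu[P_1g]=0$ *in the sense of distributions.*

*Proof.* Both identities are linear and invariant under dilations and translations, so we may take $g=\mathbf 1_T*M^{*\mu}$ with $T$ a mesh triangle. Let $\Delta_i$ be convolution with $D_i\beta_i=\delta_0-\delta_{w_i}$. Then

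$$(D_{i'}D_{i''})^\mu g=(\Delta_{i'}\Delta_{i''})^\mu\,\mathbf 1_T*\beta_i^{*\mu}.\tag{4.3}$$

The derivative $D_3\mathbf 1_T$ is a combination of the length measures on the sides parallel to $w_1$ and $w_2$. The operator $D_2$ maps the second of these to point masses at the vertices. Hence $D_2D_3\mathbf 1_T$ is supported on the lines $x_1\in\mathbb Z$. By (4.3) with $i=1$, so is $L_1g$. This proves (a).

Similarly, $D_1\mathbf 1_T=\nu_2+\nu_3$, where $\nu_s$ is a multiple of the length measure on the side parallel to $w_s$. The measure $\nu_s*\beta_i^{*\mu}$ is absolutely continuous if $s\ne i$, and lies on a mesh line if $s=i$. Since $[P_ig]$ is the absolutely continuous part of $P_ig$, formula (4.3) gives

$$D_i^\mu[P_ig]=(\Delta_1\Delta_2\Delta_3)^\mu\sum_{s\in\{2,3\}\setminus\{i\}}\nu_s.$$

For $i=1,2,3$ the last sum equals $\nu_2+\nu_3$, $\nu_3$, and $\nu_2$, respectively. This proves (b). □

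**C. An expansion in splines of degree $m$.** Let $B$ be the planar box spline with the $m+2$ directions $(1,s)$, $0\le s\le m+1$. Here $\rho=m+1$. So $B$ is a $C^{m-1}$ piecewise polynomial of degree at most $m$, and its space $D(\Xi)$ is $\mathcal P_m$. Fix a prime $a\ge m+2$.

**Lemma 4.3.** *Each $f\in C_0^\infty(\mathbb R^2)$ is the sum of a uniformly convergent series*

$$f=\sum_{j\ge0}f_j,\qquad f_j=\sum_kc_{jk}B(a^j\cdot-k),\qquad|c_{jk}|\le Ca^{-j(m+1)},$$

*where $c_{jk}=0$ unless $a^{-j}k$ lies in a fixed bounded set.*

*Proof.* We first show that (2.4) holds for $B$ and this $a$. Let $u\in\mathbb Z^2\setminus a\mathbb Z^2$. At $\omega=2\pi u/a$, the factor of (2.1) corresponding to $(1,s)$ vanishes unless $a$ divides $u_1+su_2$. The latter happens for at most one $s$. So (2.1) has a zero of order at least $m+1$ at each such $\omega$. Equivalently, for $P\in\mathcal P_m$ the sum of $\sigma(v)P(v)$ over a coset of $a\mathbb Z^2$ does not depend on the coset. Consequently,

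$$\sum_k\sigma(k'-ak)P(k)=\sum_{v\equiv k'}\sigma(v)P\Big(\frac{k'-v}a\Big)=a^{-2}\sum_v\sigma(v)P\Big(\frac{k'-v}a\Big)$$

is a polynomial in $k'$ of degree at most $m$. Thus both sides of (2.4) are such polynomials, and both are coefficient sequences of $F$. They coincide by the bijectivity stated in §2B.

Now put $f_0:=Q_1f$ and $f_j:=Q_{a^{-j}}f-Q_{a^{1-j}}f$. For $j\ge1$ take as coefficients the differences of the two sides of (2.4), with $F=f$ and $h=a^{1-j}$. These are uniformly bounded functionals of $f$. They annihilate $\mathcal P_m$ and are supported within distance $Ca^{-j}$ of the corresponding lattice point. Taylor's formula and (2.3) complete the proof. □

**D. Partition into cells.** A *cell* $R$ of size $h_R$ is a dyadic triangle of that size, from which one smaller dyadic triangle may have been removed. The next lemma is a version of the standard partition into rings; cf. [CDPX].

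**Lemma 4.4.** *Let $K$ be a fixed dyadic triangle, and let $h\approx N^{-1/2}$ be dyadic and not exceed the size of $K$. For each $g\in\mathcal L_{\Phi_\mu}(N)$ there is a partition of $K$ into at most $CN$ cells of size at most $h$, on each of which $g$ is a polynomial.*

*Proof.* Mark all dyadic triangles of size $h$ in $K$. For each term of $g$ of scale $h'<h$, mark the boundedly many triangles of size $h'$ in $K$ that meet its support. This gives $O(N)$ vertices of a forest. Closing this set under least common ancestors at most doubles it; call the result $\mathcal T$.

Let $T'\notin\mathcal T$ be a child of a member of $\mathcal T$. The members of $\mathcal T$ contained in $T'$, if there are any, have a largest one. Remove it from $T'$. The cells so obtained partition $K$. Each marked triangle either contains a given cell or is essentially disjoint from it. Hence every term of $g$ is a polynomial on that cell. □

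Each cell contains three children of its triangle. By equivalence of quasinorms, for polynomials $P$ of bounded degree and $s\ge\ell$ we therefore have

$$\|\nabla^sP\|_{L_\infty(R)}\le Ch_R^{\ell-s-2/q}\|\nabla^\ell P\|_{L_q(R)}.\tag{4.4}$$

## §5. APPROXIMATION ALGORITHM

**A. Approximation of one spline.** Let $b:=B((\cdot-x_0)/H)$, where $x_0\in\Pi$ and $H>0$. Let $\Gamma$ be the part of the mesh of $b$ lying in its support. It consists of a fixed number of segments of length at most $CH$, which we call *edges*.

**Proposition 5.1.** *There are constants $0<C_0<C_1$ and $C$, depending only on $\mu$, with the following property. For each dyadic $h\le H$, with $\theta:=h/H$, there is $G\in S_h\cap\mathcal L_{\Phi_\mu}(C/\theta)$ such that, for $\ell\le 2\mu$:*

(a) *$G=b$ outside the $C_1h$-neighborhood of $\Gamma$;*

(b) *$|\nabla^\ell(b-G)|\le Ch^{-\ell}\theta^{m-1}$ almost everywhere;*

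(c) *$|\nabla^\ell(b-G)(x)|\le Ch^{-\ell}\theta^m$ for almost every $x$ whose distance from each line containing an edge lies outside $[C_0h,C_1h]$.*

*Proof.* On each component $\Omega$ of $\Pi\setminus\Gamma$ the function $b$ is a polynomial $p_\Omega$. Apply $\mathcal F$ to the corresponding piece of $B$ and then substitute $(x-x_0)/H$. This gives $F_\Omega\in D(\Xi_\mu)$ equal to $p_\Omega$ on $\Pi$. For the unbounded component, $F_\Omega=0$.

Suppose that the closures of $\Omega$ and $\Omega'$ meet a ball in $\mathbb R^3$ of radius $O(h)$. Join these components by a segment of length $O(h)$ in general position. It crosses boundedly many edges. At each crossing the adjacent pieces of $b$ agree together with their derivatives of order at most $m-1$. By Taylor's formula and Lemma 4.1(b), in that ball we have

$$|\nabla^\ell(p_\Omega-p_{\Omega'})|\le Ch^{-\ell}\theta^m\ \text{ on }\Pi,\qquad|F_\Omega-F_{\Omega'}|\le C\theta^{m-1}.\tag{5.1}$$

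Choose $C_0$ so that $\mathcal B$ is supported in $\{|x|\le C_0\}$. Fix $z\in\Pi$ at distance at least $2C_0$ from every line through $0$ parallel to an edge, and put $C_1:=C_0+|z|$. Let $\pi$ be the orthogonal projection onto $\Pi$. For $k\in\mathbb Z^3$, let $\Omega(h,k)$ be a component whose closure contains $h(\pi k+z)$. Using the functionals (2.2) for $\mathcal B$, we define

$$G=G_h:=\sum_{k\in\mathbb Z^3}\lambda_{h,k}(F_{\Omega(h,k)})\,\mathcal B(\cdot/h-k)\big|_\Pi\ \in S_h.\tag{5.2}$$

Given $x\in\Pi$, let $\Omega$ be a component whose closure contains $x+hz$. By (2.2),

$$G-p_\Omega=\sum_k\lambda_{h,k}(F_{\Omega(h,k)}-F_\Omega)\,\mathcal B(\cdot/h-k)\big|_\Pi.$$

Only the terms with $|hk-x|\le C_0h$ matter at $x$. By (5.1), their coefficients are $O(\theta^{m-1})$. They vanish if $\operatorname{dist}(x+hz,\Gamma)>C_0h$. Next, $\nabla^\ell(b-p_\Omega)(x)$ is $O(h^{-\ell}\theta^m)$, and it vanishes if $\operatorname{dist}(x,\Gamma)>|z|h$. This proves (a) and (b). If $x+hz$ is within $C_0h$ of an edge, then the distance from $x$ to the line of that edge lies in $[C_0h,C_1h]$. This proves (c).

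It remains to write $G_h$ with few terms. Refine (5.2) once. In $G_{h/2}-G_h$ the coefficient of $\mathcal B(2\cdot/h-k')$ is

$$\lambda_{h/2,k'}(F_{\Omega(h/2,k')})-\sum_k\sigma(k'-2k)\lambda_{h,k}(F_{\Omega(h,k)}).$$

If $h\pi k'/2$ is farther than $Ch$ from $\Gamma$, all components occurring here coincide, and the coefficient is zero by (2.4). Of the remaining indices, only $O(H/h)$ give a nonzero restriction to $\Pi$. For the largest dyadic $h'\le H$, the sum $G_{h'}$ has $O(1)$ nonzero terms. Telescoping from $h'$ to $h$, we obtain $O(H/h)$ terms in all. □

**B. Approximation of $f$.** The input consists of the expansion in Lemma 4.3, an integer $J\ge1$, and a fixed number $\tau>0$. For $0\le j\le J$, let $h_j$ be the largest dyadic number not exceeding $\delta a^{-j-\tau(J-j)}$. The constant $\delta\in(0,1]$ will be fixed in §6. Thus

$$\theta_j:=a^jh_j\approx a^{-\tau(J-j)}.$$

We discard all $f_j$ with $j>J$. For $j\le J$ we replace each $B(a^j\cdot-k)$ by its approximant from Proposition 5.1 with $h=h_j$. The output $g$ has at most

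$$C\sum_{j=0}^Ja^{2j+\tau(J-j)}\tag{5.3}$$

terms.

## §6. PROOF OF THE UPPER ESTIMATES

The sum of the two members of $\Phi_\mu$ is a box spline with $\rho=m$. By (2.3),

$$E_h(f;W_q^\ell)\le Ch^{d-1},\qquad\mathcal E_N(f;W_q^\ell)\le CN^{-(d-1)/2}.\tag{6.1}$$

Now let $g$ be the output of the algorithm, and let $r_j$ be the error made in $f_j$. The discarded terms contribute at most $Ca^{-Jd}$ to $|f-g|_{\ell,q}$. The errors of the individual splines in $f_j$ have bounded overlap. So Proposition 5.1 gives

$$\|\nabla^\ell r_j\|_\infty\le CA_j,\quad A_j:=a^{-jd}\theta_j^{d-2},\qquad|\operatorname{supp}r_j|\le C\theta_j.\tag{6.2}$$

Therefore $|r_j|_{\ell,q}\le Ca^{-Jd}a^{(d-\tau\gamma)(J-j)}$. Summing with the exponent $q^*:=\min(1,q)$, we obtain

$$|f-g|_{\ell,q}\le C\begin{cases}a^{-Jd},&\tau\gamma>d,\\ J^{1/q^*}a^{-Jd},&\tau\gamma=d,\\ a^{-J\tau\gamma},&\tau\gamma<d.\end{cases}\tag{6.3}$$

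In what follows, intermediate values of $h$ and $N$ are covered by monotonicity.

*Linear approximation.* Take $\tau=1$. Then all $h_j$ equal the same $h\approx a^{-J}$, and $g\in S_h$. Since $\gamma=d$ means that $q=1/2$, estimates (6.1) and (6.3) give the upper bounds of Theorem 3.2.

*The case $2\gamma>d$.* Take $d/\gamma<\tau<2$. Then (5.3) is $O(a^{2J})$ and the error is $O(a^{-Jd})$. This gives the order $N^{-d/2}$.

*The case $2\gamma<d$.* Take $\tau>2$ with $\tau\gamma<d$. Then (5.3) is $O(a^{\tau J})$ and the error is $O(a^{-J\tau\gamma})$. This gives the order $N^{-\gamma}$. Together with (6.1), it completes the upper bound in Theorem 3.1(a).

*The case $2\gamma=d$.* Take $\tau=2$, so that (5.3) is at most $CJa^{2J}$. We claim that

$$|f-g|_{\ell,q}\le CJ^{1/q}a^{-Jd}.\tag{6.4}$$

Here $A_j\approx a^{-Jd}a^{(4-d)(J-j)}$ and $4-d=2/q$. If $q<\infty$, the $A_j$ are comparable to a nonconstant geometric progression. At each point, the sum of those $A_j$ for which the point lies in $\operatorname{supp}r_j$ is then at most a constant times the largest of them. Hence

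$$\Big|\sum_jr_j\Big|_{\ell,q}^q\le C\sum_jA_j^q\theta_j\le CJa^{-Jdq}.$$

Now let $q=\infty$, so that $A_j\approx a^{-Jd}$. Fix $x$. Call $j$ *exceptional* if some line of the mesh of $B(a^j\cdot)$ is at a distance in $[C_0h_j,C_1h_j]$ from $x$. All these lines belong to the mesh of $B(a^J\cdot)$, and $h_j\le\delta a^{-J}$. If $\delta$ is small enough, the line in question must be the nearest to $x$ among the lines of its direction in that finest mesh. There are $m+2$ directions, and $h_j\approx a^{j-2J}$. So the number of exceptional $j$ is bounded. For the other $j$, Proposition 5.1(c) gives $|\nabla^\ell r_j(x)|\le CA_j\theta_j$, and $\sum\theta_j\le C$. This proves (6.4).

For large $N$, choose the largest $J$ with $CJa^{2J}\le N$. Then $J\approx\log N$. Since $1/q+d/2=2$, the right-hand side of (6.4) is $O(N^{-d/2}\log^2N)$. □

## §7. PROOF OF THE LOWER ESTIMATES

By monotonicity, we may assume that $N$ is large and $h\approx N^{-1/2}$ is small. Let $g\in\mathcal L_{\Phi_\mu}(N)$ or $g\in S_h$. No nonzero differential operator with constant coefficients annihilates $f$, as the Fourier transform shows. Hence there are dyadic triangles $K_1,K_2$ such that $|L_if|\ge c$ on $K_i$.

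In the nonlinear case we partition $K_i$ by Lemma 4.4. In the linear case we use the uniform partition, with $h_R=h$. Put

$$\varepsilon:=|f-g|_{\ell,q},\qquad\varepsilon_R:=\|\nabla^\ell(f-g)\|_{L_q(R)},\qquad\kappa:=d+\frac2q.$$

There are at most $CN$ cells, so Hölder's inequality gives

$$\sum_R\varepsilon_R^t\le CN^{1-t/q}\varepsilon^t\qquad\text{for finite }t\in(0,q].\tag{7.1}$$

**A. Saturation.** Let $R\subset K_1$, and let $p$ be the Taylor polynomial of $f$ of degree $m+1$ at a point of $R$. By Lemma 4.2(a) and (4.4),

$$c\le\|L_1(p-g)\|_{L_\infty(R)}\le C(h_R^{-\kappa}\varepsilon_R+h_R).$$

Thus $\varepsilon_R\ge ch_R^\kappa$. Since $\sum h_R^2\ge c$, for finite $q$ Hölder's inequality yields

$$\varepsilon^q\ge c\sum_R(h_R^2)^{1+dq/2}\ge cN^{-dq/2}.$$

For $q=\infty$ we use the largest cell. In all cases,

$$\varepsilon\ge cN^{-d/2}\approx h^d.\tag{7.2}$$

**B. The flux inequality.** From now on $R$ runs over the cells of $K_2$.

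**Proposition 7.1.** *There are constants $H_0\in(0,1]$ and $C_2\ge1$ such that, whenever $H\le H_0$ and $H^\mu\ge C_2h$,*

$$\sum_Rh_RH\min\{1,\ H^{-\mu-1}h_R^{2-\kappa}\varepsilon_R\}\ge c.\tag{7.3}$$

*Here $c$ does not depend on $H$.*

*Proof.* Put $u_i:=P_if-[P_ig]$ and $u:=(u_1,u_2,u_3)$. By Lemma 4.2(b),

$$D_2^\mu u_2+D_3^\mu u_3-D_1^\mu u_1=L_2f.\tag{7.4}$$

Comparing $g$ with a Taylor polynomial of $f$ of degree $m$ and using (4.4), we get

$$|u|\le C(h+h_R^{1-\kappa}\varepsilon_R)\quad\text{on }R.\tag{7.5}$$

Let $\chi$ be a box spline with $\mu+1$ pairwise nonparallel directions. It is nonnegative and lies in $W_\infty^{\mu-1}$, and its derivatives of order $\mu-1$ are piecewise constant. So its derivatives of order $\mu$ are measures with bounded densities on a finite union $\Sigma$ of segments. For $\chi(\cdot/H)$ the corresponding densities on $H\Sigma$ are $O(H^{1-\mu})$.

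Fix a closed disk $K'$ in the interior of $K_2$, and let $H_0$ be small enough. Convolve (7.4) with $\chi(\cdot/H)$. On $K'$ the right-hand side has modulus at least $cH^2$. Hence, for almost every $y\in K'$,

$$cH^{\mu+1}\le\int_{y-H\Sigma}|u|\,ds\le CHh+C\sum_{R\cap(y-H\Sigma)\ne\emptyset}h_R^{2-\kappa}\varepsilon_R.$$

Here we used (7.5) and the fact that $y-H\Sigma$ has length $O(h_R)$ inside $R$. For large $C_2$ the term $CHh$ is absorbed by the left-hand side. Consequently,

$$\sum_{R\cap(y-H\Sigma)\ne\emptyset}\min\{1,\ H^{-\mu-1}h_R^{2-\kappa}\varepsilon_R\}\ge c.$$

Since $h_R\le H$, the set of $y$ for which $y-H\Sigma$ meets $R$ has area $O(h_RH)$. Integration over $K'$ gives (7.3). □

Take $H=H_0$ and use $\min(1,v)\le v^t$. This gives

$$\sum_Rh_R^{1+(2-\kappa)t}\varepsilon_R^t\ge c,\qquad0<t\le1.\tag{7.6}$$

If $\mu=1$, we can also sum (7.3) over all dyadic $H\in[C_2h,H_0]$. Since $\sum_H\min(H,v/H)\le C\sqrt v$, we obtain

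$$\sum_Rh_R^{2-\kappa/2}\varepsilon_R^{1/2}\ge c\log(1/h).\tag{7.7}$$

**C. End of the proof of Theorem 3.1.** Note that $2\gamma-d=\kappa-4$. For $\kappa>4$, and for the first inequality in (b), estimate (7.2) suffices.

If $3\le\kappa<4$, put $t:=1/(\kappa-2)$. Then $t\le\min(1,q)$, and the powers of $h_R$ in (7.6) disappear. By (7.1),

$$\varepsilon\ge cN^{1/q-1/t}=cN^{-\gamma}.$$

If $\kappa<3$, then $q>2$. We take $t=1$ and use $h_R\le h$. This gives $c\le h^{3-\kappa}N^{1-1/q}\varepsilon$, that is, $\varepsilon\ge cN^{-(d-1)/2}$.

If $\kappa=4$ and $\mu=1$, then $q\ge1$, and (7.7) and (7.1) give

$$c\log N\le\sum_R\varepsilon_R^{1/2}\le CN^{1-1/(2q)}\varepsilon^{1/2}.$$

Since $2-1/q=d/2$, it follows that $\varepsilon\ge cN^{-d/2}\log^2N$. □

**D. End of the proof of Theorem 3.2.** Now $h_R=h$. Taking $t=\min(1,q)$ in (7.6) and (7.1), we get $\varepsilon\ge ch^\gamma$ for $q\le1$, and $\varepsilon\ge ch^{d-1}$ for $q\ge1$. Together with (7.2), this gives $\varepsilon\ge ch^{\langle\gamma\rangle}$. If $q=1/2$ and $\mu=1$, then $\kappa=d+4$, and (7.7) gives $h^{-d/2}\varepsilon^{1/2}\ge c\log(1/h)$. □

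## §8. PROOFS OF THE REMAINING RESULTS

**A. Proposition 3.5.** There is a cube $K$ with integer vertices such that the finite-dimensional space $S_1|_K$ contains $\mathcal P_{r-1}$ but not $\mathcal P_r$. Choose a nonzero functional on $\mathcal P_r$ vanishing on $\mathcal P_r\cap S_1|_K$. It is given by a homogeneous differential operator $L$ of order $r$, and

$$|Lp|\le C\operatorname{dist}_{L_q(K)}(p,S_1),\qquad p\in\mathcal P_r.$$

Take a ball on which $|Lf|\ge c$, and tile $\mathbb R^n$ by translates of $hK$ with vertices in $h\mathbb Z^n$. For small $h$, at least $ch^{-n}$ of these cubes lie in the ball.

Let $g\in\mathcal L_\Phi(N)$. Each term of $g$ of scale less than $h$ meets boundedly many cubes. Choose a dyadic $h\approx N^{-1/n}$ so small that at least half of the cubes in the ball meet no such term. By refinability, on each of these cubes $g$ agrees with an element of $S_h$. Scaling and Taylor's formula show that the error on such a cube is at least $ch^{r+n/q}$. Summation gives $\|f-g\|_q\ge ch^r$. □

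**B. Theorem 3.4.** Each $\psi^i$ is a unimodular box spline with $\rho=m$ and accuracy $m$. The first assertion follows from (2.3) and Proposition 3.5. The pair has accuracy at most $m+1$, since its pieces have degree at most $m$ in $x_1$. So $\mathcal E_N(f;L_q)\ge cN^{-(m+1)/2}$.

For the upper estimate, split $p\in\mathcal P_m$ as

$$p=F^1+F^2,\qquad F^1:=\frac1mx_1\partial_1p.$$

The polynomial $F^1$ does not contain $x_2^m$, and $F^2$ does not contain $x_1^m$. So $F^i$ belongs to the space $D(\Xi)$ of $\psi^i$. Both maps $p\mapsto F^i$ are differential operators of first order, and therefore have property (b) of Lemma 4.1.

In place of (5.2), put

$$G_h:=\sum_{i=1,2}\ \sum_{k\in\mathbb Z^2}\lambda^i_{h,k}(F^i_{\Omega(h,k)})\,\psi^i(\cdot/h-k),$$

where $\lambda^i$ is the functional in (2.2) for $\psi^i$, and $\pi$ is now the identity. The proof of Proposition 5.1 for $\ell=0$ used only (2.2), (2.4) and Lemma 4.1, so it applies unchanged. Lemma 4.3 holds for every $m$. We have $d=m+1\ge5$, so $2\gamma>d$, and §6 gives the order $N^{-(m+1)/2}$.

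It remains to bound $E_h$ from below. For $i=1,2$ we have $[\partial_i^m\psi^i]=\partial_i^m\psi^i$, while the piecewise derivative of order $m$ in the other variable is zero. Hence every $g\in S_h$ satisfies

$$\partial_1^m\partial_2^mg=\partial_2^m[\partial_1^mg]+\partial_1^m[\partial_2^mg].$$

Suppose that $\|f-g_h\|_q=o(h^m)$ along a sequence $h\to0$, with $g_h\in S_h$. Taylor's formula and (4.4), applied on the mesh squares, show that $[\partial_i^mg_h]\to\partial_i^mf$ locally in $L_1$. In the limit we get $\partial_1^m\partial_2^mf=2\partial_1^m\partial_2^mf$. Therefore $f=0$, a contradiction. □

## §9. CONCLUDING REMARKS

**A. Other cubic libraries.** The logarithm in (1.1) cannot be removed by a better choice of generators. Let $\mu=1$, and let $g$ be any $C^1$ piecewise cubic on the three-direction mesh. Consider the piecewise constant field

$$V:=[P_2g]w_2+[P_3g]w_3-[P_1g]w_1.$$

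Since $D_1+D_2+D_3=0$, its coordinates in $\mathbb R^3$ are

$$V_1=[D_1^2(D_2-D_3)g],\qquad V_2=[D_2^2D_1g],\qquad V_3=-[D_3^2D_1g].$$

Thus $V_i$ is the second derivative along $w_i$ of a continuous function, and so it has no jump across edges parallel to $w_i$. On these edges it is proportional to the normal component of $V$. Hence $\operatorname{div}V=0$, which is Lemma 4.2(b). Lemma 4.2(a) is trivial for cubics, and Lemma 4.4 is unchanged. So the lower estimates for $\mu=1$ hold for the library of every finite family of compactly supported $C^1$ cubic splines on this mesh.

**B. What remains open.** For $\mu\ge2$ I have not determined whether the logarithmic factors in Theorems 3.1(b) and 3.2 are necessary. The right-hand side of (7.4) then forces only the flux $H^{\mu+1}$ at scale $H$, and summing (7.3) over the scales produces no logarithm. For $N$-term approximation this gap concerns only $W_1^{2\mu}$, $W_2^{2\mu-1}$ and $W_\infty^{2\mu-2}$.
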